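# The Shape of Fair Prices for Differentially Private Data in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that lets users choose a privacy level must decide what each level is worth. Kang, Pedarsani and Ramchandran proposed Shapley values as the fair answer, but these depend on a utility that outsiders rarely know. This paper determines what fairness implies without that knowledge. We consider a group of users with i.i.d. records, a finite menu of pure central differential privacy levels, and a platform that runs the best private algorithm to learn about the population. When every level is well populated and individual contributions are negligible, fair payments $v$ are nondecreasing and, for every task, asymptotically satisfy

$$\frac{v(\epsilon'')-v(\epsilon')}{e^{\epsilon''}-e^{\epsilon'}}\le\frac{v(\epsilon')-v(\epsilon)}{e^{\epsilon'-\epsilon}-1}\qquad(\epsilon<\epsilon'<\epsilon'').$$

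If the market may contain one user outside the group, there are no other restrictions: every price list with $v(0)=0$ that satisfies these conditions strictly is the exact fair payment for some Bayesian task. In the same model, we obtain a criterion, with no loss of constant factors, for one large population of privacy levels to replace another in all tasks. Finally, for $N$ users with levels $O(N^{-1/2})$ and tasks with bounded gains and no rare records, the limiting price lists form a smaller cone. Up to closure, they are exactly the value curves of $\ell_1$-constrained concave quadratic programs.

## 1 Introduction

Learning systems run on personal data, and the people who supply it are increasingly offered a choice about how well it is protected. Consider a health platform with the following options:

i) share nothing and receive nothing;

ii) share under differential privacy (DP) with $\epsilon=0.5$, and receive 4 dollars;

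iii) share with $\epsilon=1$, and receive 4.50 dollars;

iv) share with $\epsilon=2$, and receive 10 dollars.

Does the last option pay so much because the data is that much more useful, or is the platform pushing users away from privacy?

Kang et al. (2024) made this question precise. They defined the fair payment at a given privacy level as a Shapley value of the platform's utility. They also noted that this utility must be known, and a user or regulator will seldom know it. Since every price list is the Shapley value of an additive game, it may seem that a platform could defend any list by appealing to an undisclosed task.

We show that it cannot, provided the utility comes from optimal private learning about a population. Users at one privacy level can then stand in for a mixture of users at other levels, and in a large market fair prices must respect these exchanges. We find all the resulting restrictions. The list above violates one of them.

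### 1.1 Related Work

**Economics.** Ghosh and Roth (2015) began the study of markets for DP. Li et al. (2014) characterize arbitrage-free prices for noisy queries, and Wu et al. (2026) express such constraints through the order of Blackwell (1953). There, absence of arbitrage is imposed on the prices charged to buyers. Here it is derived for the payments made to users.

**Privacy.** Heterogeneous DP was formalized by Alaggan et al. (2017) and Jorgensen et al. (2015). The latter use amplification by sampling, whose tight form is in Balle et al. (2018). Our Lemma 1 extends that bound from discarding records to permuting them among inputs with arbitrary levels. It differs from amplification by shuffling (Erlingsson et al., 2019), which turns local guarantees into approximate central ones.

**Optimal Data Acquisition.** Hu and Gong (2020) pay users in proportion to their levels. Fallah et al. (2024) and Chaudhuri et al. (2025) study mean estimation, where the weight of a user saturates as her level grows. Cyffers and Ziani (2026) compare heterogeneous and uniform levels for affine mean estimators, and leave broader tasks open.

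**Fairness.** Shapley values for data are due to Ghorbani and Zou (2019) and Jia et al. (2019). Jung et al. (2021) apply them to randomized response, with a valuation of $\epsilon$ chosen by the buyer. The closest work is Kang et al. (2024), whose definitions we adopt and who evaluate them on mean estimation examples. We know of no earlier characterization of the payments these definitions can produce.

### 1.2 Main Contributions

- Theorem 1 shows that fair payments to users with i.i.d. records lie near an explicit polyhedral cone $\mathcal C$. The bound is uniform over tasks, and is small when levels are well populated and individual contributions are negligible.
- Theorem 2 is the converse. With one outside user, every interior point of $\mathcal C$ is the exact fair payment of a Bayesian task, at all profiles of the group simultaneously.
- Theorem 3 decides by a linear program whether one large population of privacy levels can replace another in all tasks, including tasks with outside users.
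- Theorem 4 identifies the smaller cone that governs bounded tasks without rare records at levels $O(N^{-1/2})$. Its converse also uses one outside user.

**Notation.** The vector $\mathbf e_k$ is the $k$th unit vector, and $\delta_x$ is the unit mass at $x$. Inequalities between vectors or kernels are entrywise. We write $Q\succeq0$ for a positive semidefinite matrix.

## 2 Problem Setting

### 2.1 Privacy Levels and Utility Functions

**Definition 1.** An algorithm $A$ is *$\rho$-DP* if $\Pr(A(x)\in S)\le e^{\rho_i}\Pr(A(x')\in S)$ for every event $S$, every user $i$, and all datasets $x,x'$ that differ only in record $i$.

**Definition 2.** A *task* has a random state $\theta$, a *group* of $N$ users, and a finite, possibly empty, set of *outside users*. Given $\theta$, the records of the group are i.i.d. with law $P_\theta$ and independent of the outside records, which are otherwise arbitrary. The utility is

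$$U(\rho)=\sup_{A\ \rho\text{-DP}}J\big(\mathrm{Law}(\theta,A(X))\big)-\text{const},$$

where $J$ is any bounded function and the constant makes $U(\mathbf 0)=0$. The task is *Bayesian* if $J=\mathbb E\,g(\theta,A(X))$ for a gain function $g$.

Outside users model other kinds of participants, such as users who hold different amounts of data. Their levels are held fixed. Group users choose from a menu

$$0=\epsilon_0<\epsilon_1<\dots<\epsilon_K<\infty,\qquad \lambda_k:=e^{\epsilon_k}.$$

### 2.2 Fair Payments

Let $\rho_S$ be $\rho$ with the levels outside $S$ set to zero. Let $S_t$ contain each user other than $i$ independently with probability $t$. In the integral form of Owen (1972), the two fair payments of Kang et al. are

$$\phi_i(\rho)=\int_0^1t^\beta\,\mathbb E\big[U(\rho_{S_t\cup\{i\}})-U(\rho_{S_t})\big]\,dt.\tag{1}$$

The case $\beta=1$ treats the platform as a coalition member. The case $\beta=0$ is fairness among users, up to a common factor chosen by the platform. All our results hold in both cases.

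A *market* is a task together with a profile in which $n_k\ge1$ group users choose $\epsilon_k$, for $k=1,\dots,K$. By symmetry these users receive a common payment $\varphi_k$. We call $\varphi=(\varphi_1,\dots,\varphi_K)$ the *fair price list*, and we set $v_0=0$ for every price list $v$.

Put $n_*=\min_{k\ge1}n_k$. Let $\Delta$ be the largest marginal contribution $U(\rho_{S\cup\{i\}})-U(\rho_S)$ of a group user.

### 2.3 Model Limitations

**Learning about a population.** The objective may not refer to individual group records. Suppose instead that the platform may guess each user's independent fair bit, gaining $1$ when right and losing $\kappa>1$ when wrong. A user is then worth $(e^\epsilon-\kappa)_+/(1+e^\epsilon)$, which violates our inequalities.

**Optimal algorithms.** Each coalition is credited with the best private algorithm. The results need not hold for a restricted class of algorithms.

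**The converses.** The tasks we construct are designed to rule out further restrictions, and are not models of practice. Each has one outside user, and in Theorems 2 and 3 the gains may grow with $N$. We do not know the exact cones when outside users are forbidden. The necessary conditions hold with or without them.

## 3 Which Price Lists Are Fair

### 3.1 Restrictions That Hold for Every Task

Exchanges between levels are governed by the function

$$\psi(\lambda,\kappa):=\max\{\lambda-\kappa,\ 1-\kappa/\lambda\},\qquad \lambda,\kappa\ge1.$$

It is increasing in $\lambda$. It equals $\lambda-\kappa$ when $\lambda\ge\kappa$, and $1-\kappa/\lambda$ otherwise.

**Lemma 1.** *Suppose $A$ gives levels $\log\mu_1,\dots,\log\mu_m$ to $m$ of its inputs, and $\sum_j\psi(\mu_j,\kappa)\le0$. Permute these $m$ records uniformly at random before running $A$. Then each of them has level $\log\kappa$, and all other inputs keep their levels.*

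Permuting group records does not change the joint law of the state and the output. So $m$ users at level $\log\kappa$ can do the work of the original $m$ users.

**Definition 3.** The cone $\mathcal C$ consists of the lists with $0=v_0\le v_1\le\dots\le v_K$ and

$$\frac{v_l-v_k}{\lambda_l-\lambda_k}\le\frac{v_k-v_j}{\lambda_k/\lambda_j-1}\qquad\text{for all }0\le j<k<l\le K.\tag{2}$$

**Theorem 1.** *For every menu and $\delta>0$ there is a constant $C$ such that, in every market,*

$$\operatorname{dist}_\infty(\varphi,\mathcal C)\le\delta\,\varphi_K+C\,\frac{\Delta}{n_*}.$$

Let $\Pi\le N\varphi_K$ be the total payment to the group. Relative to $\varphi_K$, the error is at most $\delta+C(N/n_*)(\Delta/\Pi)$. It is therefore small when each level attracts a fixed fraction of the group and $\Delta\ll\Pi$. For a Bayesian task with gains in $[0,1]$, replacing one record by a constant shows that $\Delta\le\epsilon_K$. No smoothness or diminishing returns is assumed.

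### 3.2 There Are No Other Restrictions

**Theorem 2.** *Let $v$ lie in the interior of $\mathcal C$. For every $N$ there is a finite Bayesian task, with one outside user at level $\log2$, in which a group user who chooses $\epsilon_k$ has fair payment exactly $v_k$, whatever the rest of the group chooses. In this task $\Delta\le3v_K$. If all $\lambda_k$ are rational, the same holds for every $v\in\mathcal C$.*

The cone has nonempty interior, as shown below, so the two theorems give a characterization.

**Corollary 1.** *The limits of fair price lists along sequences of markets with $\Delta/n_*\to0$ are exactly the elements of $\mathcal C$.*

The proofs are in Appendices A.1–A.3.

**The cost of choosing privacy.** Taking $j=0$ in (2) gives

$$v_k\ \ge\ \frac{e^{\epsilon_k}-1}{e^{\epsilon_l}-1}\,v_l\qquad(k<l).\tag{3}$$

This limits what a user can fairly lose by choosing a more private option. It is sharp, because the list $v_k=e^{\epsilon_k}-1$ belongs to $\mathcal C$.

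**Concavity.** We have

$$\lambda_k\le\frac{\lambda_l-\lambda_k}{\epsilon_l-\epsilon_k}\le\lambda_l,\qquad 1\le\frac{\lambda_k/\lambda_j-1}{\epsilon_k-\epsilon_j}\le\lambda_k.$$

Hence $\mathcal C$ contains every nondecreasing concave function of $\epsilon$ that vanishes at zero, and so has nonempty interior. Conversely, for $v\in\mathcal C$, the slope on $[\epsilon_k,\epsilon_l]$ is at most $e^{\epsilon_l}$ times the slope on $[\epsilon_j,\epsilon_k]$. As the menu shrinks to zero, (2) becomes concavity.

**Example.** For the menu $(0.5,1,2)$ of the introduction, the list $(4,4.5,10)$ satisfies (3). However, (2) allows the last increment to be at most about $7.2$ times the preceding one, and here it is $11$ times as large.

## 4 Comparing Populations of Privacy Levels

For $k=0,\dots,K$, let $W_k$ be the set of probability vectors $w$ on $\{0,\dots,K\}$ with

$$\sum_jw_j\,\psi(\lambda_j,\lambda_k)\le0.$$

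A *population* is a vector of user counts at levels $0,\dots,K$. For populations with the same total, say that $m$ *covers* $m'$ if $m'=\sum_km_kw^{(k)}$ for some $w^{(k)}\in W_k$. This is a linear feasibility problem. To evaluate a population in a task with a larger group, we pad it with users at level zero.

**Theorem 3.** *Let $m$ and $m'$ have the same total.*

1. *If $m$ covers $m'$, then for every integer $R\ge1$, the population $Rm$ together with $K^2$ users at level $\epsilon_K$ has at least the utility of $Rm'$ in every task.*
2. *Otherwise there is $\delta>0$ with the following property. For every $R$, there is a Bayesian task with one outside user in which $Rm'$ has strictly more utility than $Rm$ together with $\lfloor\delta R\rfloor$ users at level $\epsilon_K$.*

In particular, the smallest uniform level that can replace a heterogeneous population in this sense is $\log\kappa$, where $\sum_jm'_j\psi(\lambda_j,\kappa)=0$. For equal numbers of users at levels $1$ and $3$, this level is about $2.74$. The proof is in Appendix A.4.

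## 5 Fair Prices for Regular Tasks

The tasks of Theorem 2 draw their value from rare events. Without rare events a second kind of exchange becomes possible, in which records are given fractional weights. We study it at levels of order at most $N^{-1/2}$, where privacy noise is at least comparable to sampling noise.

Fix ratios $0<\tau_1<\dots<\tau_K$.

**Definition 4.** A market is *$\Gamma$-regular* if:

- the task is Bayesian with $|g|\le\Gamma$;
- group records lie in a finite alphabet, and $P_\theta(x)\ge1/\Gamma$ for all $\theta$ and $x$;
- $n_*\ge N/\Gamma$;
- $\epsilon_k=s\tau_k$ for some $0<s\le\Gamma/\sqrt N$.

Let $\mathcal L$ be the set of lists $v_k=v(\tau_k)$, where

$$v(\tau)=\max\big\{\langle\ell,z\rangle-z^TQz:\ z\in\mathbb R^d,\ \|z\|_1\le\tau\big\}\tag{4}$$

for some $d\ge1$, $\ell\in\mathbb R^d$ and $Q\succeq0$. Programs of this form include the lasso (Tibshirani, 1996).

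**Theorem 4.**

1. *For fixed $\Gamma$, we have $\operatorname{dist}_\infty(N\varphi,\mathcal L)\to0$ as $N\to\infty$, uniformly over $\Gamma$-regular markets.*
2. *For every $v\in\mathcal L$ and $\delta>0$ there is $\Gamma$ such that, for all large $N$, some $\Gamma$-regular market with binary group records and one outside user has $\|N\varphi-v\|_\infty\le\delta$.*

The proof is in Appendix A.5. The function (4) is concave. In addition,

$$v(\tau)/\tau=\max_{\|z\|_1\le1}\big(\langle\ell,z\rangle-\tau z^TQz\big)$$

is a maximum of affine functions, so the payment *per unit of privacy loss* is convex.

For example, the saturation of weights in mean estimation might suggest paying linearly up to a cap. On the ratios $(1,2,3)$, the capped list $(1,2,2)$ belongs to $\mathcal C$. Its unit payments $(1,1,2/3)$ are not convex, so it is not a limit of fair lists in regular markets.

**Broader Impact Statement.** Condition (2) can be checked from a published menu alone. A substantial violation in a large market shows that the payments are not fair in the sense of (1), or that an assumption fails, for instance because the data is used to target individuals. Passing the check does not show that the payments are fair for the platform's actual task.

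## 6 Conclusion

Shapley fairness for private data has testable consequences even when the learning task is secret. For large groups with i.i.d. records, in markets that may contain other users, these consequences are exactly monotonicity and the inequalities (2). Regular tasks obey the stronger law (4). It remains open to find the corresponding cones without outside users, and under approximate or local DP.

## A Missing Proofs

For $u\in\mathbb R^{K+1}$, put $\hat u_k=\max_{w\in W_k}\langle w,u\rangle$. The vertices of $W_k$ are the $\mathbf e_j$ with $j\le k$ and, for each $j<k<l$, the mixture of $\mathbf e_j$ and $\mathbf e_l$ at which the constraint is tight. At that mixture, $\langle w,v\rangle\le v_k$ is precisely (2). Thus $\hat u\ge u$, $\hat u_0=u_0$, and

$$v\in\mathcal C\iff\hat v=v\qquad(\text{given }v_0=0).\tag{5}$$

### A.1 Proof of Lemma 1

Fix an output event, one of the $m$ users, and all other records. Let $G_j(x)$ be the probability of the event when this user holds $x$ and is sent to input $j$. Then

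$$G_j(x')\le\mu_jG_j(x),\qquad G_j(x')\le\mu_j\mu_lG_l(x).$$

For the second bound with $l\ne j$, pair the permutations by exchanging inputs $j$ and $l$. Paired datasets differ only at these two inputs.

Put $T=\min_l\mu_lG_l(x)$, so that $G_j(x')\le\mu_jT$ and $G_j(x)\ge T/\mu_j$. If $\mu_j\ge\kappa$, then

$$G_j(x')-\kappa G_j(x)\le(1-\kappa/\mu_j)G_j(x')\le(\mu_j-\kappa)T.$$

If $\mu_j<\kappa$, then

$$G_j(x')-\kappa G_j(x)\le(\mu_j-\kappa)G_j(x)\le(1-\kappa/\mu_j)T.$$

Summing gives $\sum_jG_j(x')-\kappa\sum_jG_j(x)\le T\sum_j\psi(\mu_j,\kappa)\le0$, as required. The other inputs keep their guarantees for each fixed permutation, and hence on average. ∎

### A.2 Proof of Theorem 1

Write $U(b)$ for the utility of a coalition with $b_k$ group users at level $\epsilon_k$, for $k\ge1$. We suppress its set of outside users. In expectations at time $t$, that set is sampled as in (1). Let $B_t^r$ have independent coordinates $\mathrm{Bin}(n_k-r_k,t)$.

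**Lemma 2.** *For $r\in\mathbb N^K$ and $\eta\in(0,1)$ there is $C=C(r,\eta)$ such that, for all integer vectors $0\le m\le r$ and all markets with $n\ge r$,*

$$\Big|\int_0^1t^\beta\,\mathbb E\big[U(B_t^r+m)-U(B_t^r)\big]dt-\langle m,\varphi\rangle\Big|\le\eta\langle m,\varphi\rangle+C\frac{\Delta}{n_*}.$$

*Proof.* Let $D_k(b)=U(b+\mathbf e_k)-U(b)\in[0,\Delta]$, so that $\varphi_k=\int t^\beta\,\mathbb ED_k(B_t^{\mathbf e_k})\,dt$. Adding the users of $m$ one at a time, it suffices to compare $\mathbb ED_k(B_t^r+a)$ with $\mathbb ED_k(B_t^{\mathbf e_k})$ when $a\ge0$ and $a+\mathbf e_k\le r$.

The likelihood ratio of these two laws at $b$ is the product over $l$ of

$$\frac{(b_l)_p\,(\nu-b_l)_q}{(\nu)_{p+q}\,t^p(1-t)^q}.$$

Here $(\cdot)_p$ is a falling factorial, $\nu=n_l-\mathbb 1\{l=k\}$, $p=a_l$ and $q=r_l-a_l-\mathbb 1\{l=k\}$.

Put $\sigma=n_*t(1-t)$. There are $\eta',\sigma_0>0$, depending only on $r$ and $\eta$, such that for $\sigma\ge\sigma_0$ the ratio is within $\eta$ of one on the event

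$$|b_l-n_lt|\le\eta'n_lt(1-t)\quad\text{for all }l.$$

By Bernstein's inequality, the complement has probability at most $Ce^{-c\sigma}$ under both laws. Therefore

$$\big|\mathbb ED_k(B_t^r+a)-\mathbb ED_k(B_t^{\mathbf e_k})\big|\le\eta\,\mathbb ED_k(B_t^{\mathbf e_k})+C\Delta e^{-c\sigma}.$$

Enlarging $C$ covers $\sigma<\sigma_0$. Finally, $\int_0^1e^{-c\sigma}dt=O(1/n_*)$. ∎

*Proof of Theorem 1.* For group users $i$ and $i'$, formula (1) gives

$$\phi_i-\phi_{i'}=\int_0^1 t^\beta\,\mathbb E\big[U(\rho_{S\cup\{i\}})-U(\rho_{S\cup\{i'\}})\big]dt,$$

with $S$ sampled from the remaining users. Since $U$ is monotone and symmetric in the group, $\varphi$ is nonnegative and nondecreasing.

Let $w$ be the vertex of $W_k$ supported on $j<k<l$. Choose integers $p,q\ge0$ with

$$w_l-\eta\le p/(p+q)\le w_l.$$

Put $m=(p+q)\mathbf e_k$ and $m'=p\mathbf e_l+q\mathbf e_j$, omitting the last term if $j=0$. Let $r=m+m'$.

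If $n\ge r$, Lemma 1 gives $U(b+m)\ge U(b+m')$ for every $b\le n-r$. Apply Lemma 2 to $m$ and to $m'$, and divide by $p+q$. This yields

$$\langle w,\varphi\rangle-\varphi_k\le3\eta\varphi_K+C\Delta/n_*.\tag{6}$$

If $n\not\ge r$, then $n_*$ is bounded in terms of $r$, and (6) follows from $\varphi_K\le\Delta$.

Fix $v^\circ\in\mathcal C$ that has slack at least one in each of these vertex inequalities. Adding $(3\eta\varphi_K+C\Delta/n_*)v^\circ$ to $\varphi$ gives a point of $\mathcal C$. Now take $3\eta\|v^\circ\|_\infty\le\delta$. ∎

### A.3 Proof of Theorem 2

The outside user holds a record $\omega$ from a finite set $\Omega$. For a finite action set $Y$, let $\mathcal D$ be the polytope of kernels $f(y\mid\omega)$ with $f(y\mid\omega)\le2f(y\mid\omega')$ for all $y,\omega,\omega'$.

An algorithm that gives her level $\log2$ is a map $x\mapsto f^x\in\mathcal D$ on group datasets. It gives level $\rho_i$ to user $i$ exactly when $f^x\le e^{\rho_i}f^{x'}$ for datasets differing only at $i$.

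Any finite sum

$$\sum_s\mathbb E_{X\sim P_s^N}\,L_s(f^X),\qquad L_s\text{ affine on }\mathcal D,\tag{7}$$

is the expected gain of a Bayesian task. Indeed, take $\theta=(s,\omega)$ uniform and read the gains from the coefficients of $L_s$.

The purpose of the outside user is to tie output probabilities together linearly. The next lemma uses the staircase patterns of Kairouz et al. (2016), with an encoding in the spirit of De Loera and Onn (2006).

**Lemma 3.** *Let $\Sigma$ be the probability simplex on a finite set. Let $(a_r)$ be finitely many linear functions on $\Sigma$ with positive rational values at the vertices, and let $\eta>0$. There are $\Omega$, $Y$, a face $F$ of $\mathcal D$, and an affine bijection $w\mapsto f_w$ from $\Sigma$ to $F$ such that:*

1. *Each $a_r(w)$ is a fixed positive multiple of some entry of $f_w$. Every entry is either a fixed multiple of some $a_r(w)$, or is positive with a logarithm that is $\eta$-Lipschitz for $\|\cdot\|_1$.*
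2. *There are an action $\bot$ and a linear function $\pi\ge0$ on $\mathcal D$ such that $\pi$ vanishes on $F$, and $\pi(f)=1-f(\bot)$ for kernels that ignore $\omega$.*

*Proof.* **A system of inequalities.** For $w\ge0$ and a large integer $M$, form a vector $z(w)$ with the coordinates

$$z_*=\sum_jw_j,\qquad z_j=Mz_*+w_j,$$

together with positive multiples of the $a_r(w)$ that have integer coefficients. The set $\{z(w):w\ge0\}$ is a rational polyhedral cone, so finitely many homogeneous integer inequalities define it.

Append copies of coordinates, each tied to its original by two inequalities. Every inequality $\xi$ can then be written as $z(P_\xi)\le z(Q_\xi)$, where $P_\xi$ and $Q_\xi$ are sets of coordinates and $z(P)=\sum_{i\in P}z_i$. We make three further additions.

- For each coordinate $i$, add the inequality $z(\emptyset)\le z(\{i\})$.
- Add repetitions of the trivial inequalities $z_j\le z_j$ until $\sum_iz_i-\sum_\xi z(P_\xi)$ is constant on $\Sigma$. This is possible because the expression has integer values at the vertices, and each repetition subtracts $M+w_j$.
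- Append a set $I$ of $L$ new copies of $z_*$, with their tying and nonnegativity inequalities. This preserves the constancy.

All the linear functions $z(P_\xi)$ and $z(Q_\xi)$ are bounded on $\Sigma$ independently of $L$.

**The face.** The actions are the coordinates $i$, the inequalities $\xi$, and $\bot$. The inputs are $\omega_0$ and two inputs $\xi',\xi''$ for each $\xi$. Call the following entries *high*.

| Input | High actions |
|---|---|
| $\omega_0$ | $I$ |
| $\xi'$ | $P_\xi\cup\{\xi\}$ |
| $\xi''$ | $Q_\xi$ |

The entries $f(\xi\mid\xi'')$ are *free*, and all other entries are *low*. Every action except $\bot$ has both a high and a low entry.

Let $F$ be the face on which $\bot$ has probability zero and each high entry is twice each low entry of the same action. For $f\in F$, let $c_y$ be the low value of action $y$. Normalization at the three kinds of input is equivalent to

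$$\sum_yc_y+c(I)=1,\qquad c_\xi=c(I)-c(P_\xi),\qquad f(\xi\mid\xi'')=c_\xi+c(I)-c(Q_\xi).$$

The privacy constraint $f(\xi\mid\xi'')\le2c_\xi$ now says that $c(P_\xi)\le c(Q_\xi)$. Hence $(c_i)=\sigma z(w)$ for some $w\in\Sigma$ and $\sigma\ge0$. The first equation and the constancy arranged above show that $\sigma$ is a positive constant.

Conversely, for large $L$, these formulas define a point $f_w\in F$ for every $w\in\Sigma$. The map is affine, and the coordinates $z_j$ make it injective.

Each entry of $f_w$ is a multiple of one of

$$a_r(w),\quad 1,\quad M+w_j,\quad L-z(P_\xi),\quad 2L-z(P_\xi)-z(Q_\xi).$$

Taking $M$ and then $L$ large proves part 1. For part 2, let $\pi$ be the sum over $y\ne\bot$ of twice one low entry of $y$ minus one high entry of $y$. ∎

**Proposition 1.** *Let $\mu_0=1$, let $\mu_1,\dots,\mu_K>1$ be rational, and let $u\in\mathbb R^{K+1}$ have $u_0=0$. Let $V_k$ be the maximum of $\langle w,u\rangle$ over probability vectors satisfying*

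$$\sum_jw_j\psi(\mu_j,\lambda_k)\le0.\tag{8}$$

*For every $N$ there is a finite Bayesian task with one outside user that has the following property. If her level is $0$, then $U=0$. If her level is $\log2$ and group user $i$ has level $\epsilon_{k_i}$, then $U=\mathrm{const}+\sum_iV_{k_i}$.*

*Proof.* Group records lie in $\{o,+,-\}$.

**The simplex.** Start with vertices $o$ and $(j,\pm)$ for $j=1,\dots,K$. For $k=1,\dots,K$, define $a_k^+$ to equal $1$ at $o$, and to take the following values at $(j,+)$ and $(j,-)$:

$$(\mu_j,\,1)\ \text{ if }\mu_j\ge\lambda_k,\qquad(1,\,1/\mu_j)\ \text{ if }\mu_j<\lambda_k.$$

Define $a_k^-$ by exchanging the two signs.

Let $\bar\mu=\max_j\mu_j$. Add one vertex for each corner of the box $[1/\bar\mu,\bar\mu]^{2K}$, at which the vector $(a_k^\pm)$ equals that corner. This vector then maps $\Sigma$ onto the box. Apply Lemma 3 with $\eta=\epsilon_1/2$. Since $\Sigma$ has diameter $2$, only the functions $a_k^\pm$ can obstruct privacy at a positive level.

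For a probability vector $w$ on $\{0,\dots,K\}$, let $f_{w,\pm}$ be the kernel whose simplex weights are $w_0$ on $o$ and $w_j$ on $(j,\pm)$. These kernels form faces $F_\pm$ of $\mathcal D$. Let $F_o=\{f_o\}$.

**One user.** Call a triple of kernels *$k$-feasible* if each is at most $\lambda_k$ times each other. Let $k\ge1$.

Suppose $(f_o,f_{w,+},f_{w',-})$ is $k$-feasible. Add the constraint for $a_k^+$ that bounds the second kernel by the third to the constraint for $a_k^-$ that bounds the third by the second. The result is

$$\sum_j(w_j+w_j')\psi(\mu_j,\lambda_k)\le0,$$

so $(w+w')/2$ satisfies (8).

Conversely, if $w$ satisfies (8), then $(f_o,f_{w,+},f_{w,-})$ is $k$-feasible. To see this, take any of the $2K$ functions. Its values at $o$, $(j,+)$ and $(j,-)$ all lie in $\{1,\mu_j\}$, or all lie in $\{1/\mu_j,1\}$. Any one of them minus $\lambda_k$ times another is therefore at most $\psi(\mu_j,\lambda_k)$. Averaging over $j$ with weights $w_j$ gives feasibility.

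For $s\in\{o,+,-\}$, choose an affine function $h_s\ge0$ on $\mathcal D$ that vanishes exactly on $F_s$. Choose affine functions $\ell_\pm$ with $\ell_\pm(f_{w,\pm})=\langle w,u\rangle/2$, and let $\ell_o=0$. Put

$$L_s=\ell_s-M_1h_s-M_2\pi.$$

The $k$-feasible triples in $\mathcal D^3$ form a polytope containing $(f_o,f_o,f_o)$. It has finitely many vertices. So for large $M_1$ and every $M_2\ge0$, the maximum of $\sum_sL_s(f^s)$ is attained where all $h_s(f^s)$ vanish. By the two preceding paragraphs, this maximum is $V_k$. For $k=0$ it is $0=V_0$.

Now choose $M_2$ so large that, among kernels ignoring $\omega$, every $L_s$ is maximized by always playing $\bot$.

**Many users.** Let $x^{i,s}$ be the dataset in which user $i$ holds $s$ and everyone else holds $o$. The objective is

$$G(A)=\sum_{i=1}^N\sum_sL_s\big(f^{x^{i,s}}\big).$$

It has the form (7), as in the signed version of de Finetti's theorem (Kerns and Székely, 2006). Indeed, let $p_s(q)=\mathbb EL_s(f^X)$ for i.i.d. records with law $(1-q)\delta_o+q\delta_s$. This is a polynomial of degree at most $N$, and

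$$\sum_iL_s(f^{x^{i,s}})=p_s'(0)+Np_s(0).$$

By Lagrange interpolation, the right side is a fixed linear combination of $N+1$ values of $p_s$ on $[0,1]$.

If the outside user has level zero, always playing $\bot$ is optimal, so $U=0$. If she has level $\log 2$, the one-user bound gives $G(A)\le\sum_iV_{k_i}$. It remains to attain this bound.

Replace the records of level-zero users by $o$. On the datasets $x^{i,s}$, use the optimal triple for each remaining user. These triples agree on the all-$o$ dataset. By the triangle inequality through that dataset, each $\log a_k^\pm$ is $1$-Lipschitz on the datasets $x^{i,s}$ for the metric

$$d(x,x')=\sum_i\rho_i\mathbb 1\{x_i\ne x_i'\}.$$

A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension (McShane, 1934). Extend each $\log a_k^\pm$ to all datasets and truncate it to $[-\log\bar\mu,\log\bar\mu]$. For each new dataset $x$, choose $w(x)\in\Sigma$ that realizes the resulting point of the box. By Lemma 3, the algorithm $x\mapsto f_{w(x)}$ is private, and it attains the bound. ∎

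*Proof of Theorem 2.* In the task of Proposition 1, formula (1) gives the payment $V_k/(\beta+2)$. After multiplying the gains by $\beta+2$, it suffices to arrange that $V=v$.

Write $V=\Phi_\mu(u)$. By (5), $\Phi_\lambda$ is the identity on $\mathcal C$. If $\lambda$ is rational, take $\mu=\lambda$ and $u=v$.

In general, take a closed ball about $v$ inside $\mathcal C$. For $k\ge1$, constraint (8) is strict at $\mathbf e_0$. Hence the feasible sets converge as $\mu\to\lambda$, and $\Phi_\mu\to\Phi_\lambda$ uniformly on the ball. For rational $\mu$ close to $\lambda$, the continuous map $u\mapsto v+u-\Phi_\mu(u)$ sends the ball into itself. Brouwer's theorem gives a fixed point, at which $\Phi_\mu(u)=v$. ∎

### A.4 Proof of Theorem 3

Suppose $m'=\sum_km_kw^{(k)}$, and take an algorithm that is private for $Rm'$. For each $k\ge1$, allot to the $Rm_k$ users at level $\epsilon_k$ a block of $Rm_k$ inputs. The block contains $\lfloor Rm_kw_j^{(k)}\rfloor$ inputs of level $\epsilon_j$ for each $j\ge1$, and is filled up with ignored inputs of level zero.

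Since $\psi$ is increasing in its first argument, rounding down preserves the hypothesis of Lemma 1. Permute the users within each block. As $w^{(0)}=\mathbf e_0$, at most $K^2$ inputs of positive level remain, and the additional users fill them. The joint law of the state and the output is unchanged. This proves part 1.

If $m$ does not cover $m'$, separation gives $u$ with

$$\langle m,\hat u\rangle<\langle m',u\rangle\le\langle m',\hat u\rangle.$$

The totals agree, so we may subtract a constant to make $u_0=0$. For rational $\mu$ close to $\lambda$, the vector $V=\Phi_\mu(u)$ is close to $\hat u$, and so $\langle m'-m,V\rangle>0$. Apply Proposition 1, with $\delta$ chosen so that $\delta V_K<\langle m'-m,V\rangle$. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Necessity

Let $Z_k=\{w\in\mathbb R^K:\sum_j\tau_j|w_j|\le\tau_k\}$. A *trade* is a finite list of pairs $(k_i,w_i)$, with $w_i$ in the interior of $Z_{k_i}$, such that $m=\sum_iw_i$ is an integer vector and

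$$\operatorname{diag}(m)-\sum_iw_iw_i^T\succ0.$$

In particular, $m>0$.

**Lemma 4.** *If $\sum_iv_{k_i}\ge\langle m,v\rangle$ for every trade, then $v\in\mathcal L$.*

*Proof.* Consider the convex cone generated by the pairs

$$\big(\operatorname{diag}(w)-ww^T,\ v_k-\langle w,v\rangle\big),\qquad 1\le k\le K,\ w\in Z_k.$$

It does not meet the open cone $\{(S,t):S\succ0,\ t<0\}$. Otherwise, rational approximation and clearing denominators would give a trade violating the hypothesis.

Separation gives $Q\succeq0$ and $c\ge0$, not both zero, with

$$c\,(v_k-\langle w,v\rangle)\ge\langle Q,\operatorname{diag}(w)-ww^T\rangle\qquad(w\in Z_k).$$

If $c=0$, small positive multiples of $\mathbf e_j$ give $Q_{jj}=0$ for all $j$, so $Q=0$. We may therefore take $c=1$.

With $\ell_j=v_j+Q_{jj}$, we get $v_k\ge\langle\ell,w\rangle-w^TQw$ on $Z_k$, with equality at $\mathbf e_k$. The substitution $z_j=\tau_jw_j$ gives (4). ∎

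Fix a trade. Let $m^+$ count its users by their levels $k_i$, together with $2K$ further users at level $\epsilon_K$. Below, $C$ depends only on $\Gamma$ and the ratios $\tau$, while $C'$ may also depend on the trade.

**Lemma 5.** *In a $\Gamma$-regular market with $N$ large enough in terms of the trade, $\Gamma$ and $\tau$, every $b\le n-m-m^+$ and every set of outside users satisfy*

$$U(b+m^+)\ge U(b+m)-\frac{Cs}{\sqrt{b_*}}-\frac{C's}{b_*},\qquad b_*:=1+\min_jb_j.$$

*Proof.* Take an algorithm $A$ that is private for $b+m$. Averaging over permutations within each level, we may assume that it sees the group only through the histograms $h=(h_1,\dots,h_K)$. A *move* adds $\delta_x-\delta_{x'}$ to one $h_j$. It changes output probabilities by a factor of at most $e^{\epsilon_j}$.

**Real histograms.** First extend $A$ to all integer vectors with the same totals. To do so, order the alphabet and replace $h_j$ by the $b_j+m_j$ smallest letters of the multiset $\max(h_j,0)$. If $h_j$ and $h_j'$ differ by a move, both replacements contain the $b_j+m_j-1$ smallest letters of $\max(\min(h_j,h_j'),0)$. They therefore differ by at most one move, and the privacy bound is preserved.

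For real $z$ with the same totals, use the box-spline smoothing (de Boor et al., 1993)

$$\tilde A(z)=\mathbb E\,A([z+\xi]),\qquad\xi_j=\sum_{x<x'}\xi_{j,x,x'}(\delta_x-\delta_{x'}).$$

The $\xi_{j,x,x'}$ are independent and uniform on $[-\frac12,\frac12]$. The bracket rounds all but the last coordinate of each histogram to the nearest integer, and keeps the total fixed. The error $[z+\xi]-z$ has mean zero and size at most $C$.

Fix an output event. The derivative of its probability under $\tilde A$ along a move $d$ in block $j$ is, almost everywhere, an average of $A(h+d)-A(h)$ over points $h$ within distance $C$ of $z$. Its absolute value is thus at most $(e^{\epsilon_j}-1)e^{Cs}\tilde A(z)$. Consequently, adding $td$ to $z$ changes probabilities by a factor of at most

$$\exp\big((1+Cs)\epsilon_j|t|\big).\tag{9}$$

**The new algorithm.** Write $\operatorname{diag}(m)-\sum_iw_iw_i^T=2\sum_{l=1}^Ky_ly_l^T$. Give the trade users their weights $w_i$. Give the $l$th pair of further users the weights $\pm\zeta_ly_l/\sqrt p$, where the $\zeta_l$ are independent Bernoulli$(p)$ variables.

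Let $H$ be the histograms of the $b$ retained users. Run $\tilde A(z)$ with

$$z_j=H_j+\sum_iw_{ij}\delta_{X_i},$$

where the sum includes the further users.

Retained and outside users keep their levels, because rounding commutes with integer moves. By (9), trade user $i$ has level at most $(1+Cs)s\sum_j\tau_j|w_{ij}|$. This is at most $\epsilon_{k_i}$ for large $N$.

A further user has no effect when $\zeta_l=0$, and switching to $\zeta_l=1$ changes probabilities by a factor $1+O(s/\sqrt p)$. Her level is therefore $O(s\sqrt p)$, with a constant independent of $p$ once $N$ is large. A small fixed $p$ makes it at most $\epsilon_K$.

**The loss.** Condition on $\theta$. The two algorithms evaluate $A$ at $H+D$ and at $H+D'$, where $D$ and $D'$ are bounded by $C'$ and independent of $H$ and of the outside records. Both have mean $m\otimes P_\theta$.

The vector $D$ and the weighted sum before rounding both have covariance $\operatorname{diag}(m)\otimes\operatorname{Cov}_\theta(\delta_X)$. Hence the second moments of $D$ and $D'$ differ by at most $C$.

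Let $G(d)$ be the expected gain of $A(H+d)$. Before averaging over $H$, a move changes the expected gain by at most $Cs$.

A first difference of the law of $H$ along a move has $\ell_1$ norm at most $C/\sqrt{b_*}$. To see this, condition on the combined count of the two letters, which leaves a binomial law with parameter bounded away from $0$ and $1$. Splitting the samples into halves bounds second differences of the law by $C/b_*$.

Thus the second differences of $G$ are at most $Cs/\sqrt{b_*}$, and its third differences are at most $Cs/b_*$. By Newton's formula, on the supports of $D$ and $D'$ the function $G$ is within $C's/b_*$ of a quadratic polynomial whose second-order coefficients are at most $Cs/\sqrt{b_*}$. Comparing the first two moments proves the lemma. ∎

*Proof of part 1.* Since $\sum_kn_k\varphi_k\le U(\rho)\le2\Gamma$, the vectors $N\varphi$ are bounded. It suffices to show that every limit $v$ of such vectors, as $N\to\infty$, lies in $\mathcal L$.

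Put $r=m+m^+$ and $b=B_t^r$. For large $N$ we have $\mathbb E\,b_*^{-1}\le\min\{1,C/(Nt)\}$. Hence

$$\int_0^1\mathbb E\,b_*^{-1/2}dt\le\frac C{\sqrt N},\qquad\int_0^1\mathbb E\,b_*^{-1}dt\le\frac{C\log N}N.$$

Also $\Delta\le2\Gamma\epsilon_K\to0$. Integrate Lemma 5, apply Lemma 2, and multiply by $N$. Letting $N\to\infty$ and then $\eta\to0$ gives

$$\sum_iv_{k_i}+2Kv_K\ge\langle m,v\rangle-C.$$

The constant $C$ does not depend on the trade. Apply this to $R$ copies of the trade, divide by $R$, and let $R\to\infty$. Lemma 4 then gives $v\in\mathcal L$. ∎

#### A.5.2 Sufficiency

Fix $\ell$ and $Q$ in (4). The function $v(\cdot)$ is nonnegative and Lipschitz. Given $\delta>0$, we first build tasks with gains independent of $N$ such that $U=0$ without the outside user and, with her,

$$\Big|U(\rho)-\mathrm{const}-\frac1N\sum_iv(\rho_i/s)\Big|\le\delta\qquad\text{for all group profiles.}\tag{10}$$

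**The task.** Take a large integer $R>d$, and put $\gamma=R^{-2}$ and $s=2\gamma/\sqrt N$. Index the vertices of $\Sigma$ by the grid points $p_j$ of mesh $1/R$ in $[-R,R]^d$. Define

$$z(w)=\sum_jw_jp_j,\qquad q(w)=\sum_jw_j\,p_j^TQp_j\ \ge\ z(w)^TQz(w).$$

Multilinear interpolation gives a Lipschitz right inverse $z\mapsto w(z)$, with $q(w(z))\le z^TQz+O(R^{-2})$.

Apply Lemma 3 to the functions

$$a_\sigma(w)=1+\gamma\langle\sigma,z(w)\rangle\in[1-d/R,\ 1+d/R],\qquad\sigma\in\{\pm1\}^d,$$

with $\eta\operatorname{Lip}(w(\cdot))\le\gamma$. Extend $z$ and $q$ affinely from $F$ to $\mathcal D$. Extend each $a_\sigma$ as a positive multiple of a single entry. Let $h\ge0$ be affine on $\mathcal D$ and vanish exactly on $F$.

For uniform $X\in\{\pm1\}^N$ and $S=\sum_iX_i/\sqrt N$, consider the objective

$$G(A)=\mathbb E\big[S\langle\ell,z(f^X)\rangle-q(f^X)-Mh(f^X)\big].$$

**Lower bound.** Let $z_i$ attain $v(\rho_i/s)$. Clip $(1-d/R)\sum_iz_ix_i/\sqrt N$ coordinatewise to $[-R,R]^d$, and use the corresponding kernel $f_{w(z)}$. Changing $x_i$ moves $z$ by at most $(1-d/R)\rho_i/\gamma$ in $\ell_1$. By Lemma 3, this algorithm is private.

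The sums $\sum_iz_iX_i/\sqrt N$ have uniformly bounded fourth moments. Hence $G\ge\frac1N\sum_iv(\rho_i/s)-o(1)$ as $R\to\infty$, uniformly in $N$ and $\rho$.

**Upper bound.** Let $A$ be private, and assume without loss of generality that $G(A)\ge0$. Then $\mathbb Eh(f^X)\le C_R/M$, where $C_R$ does not depend on $M$ or $N$.

Let $\bar f^x$ be the point of $F$ nearest to $f^x$. On the polytope $\mathcal D$, the distance to $F$ is at most a constant times $h$. Thus $\mathbb E\|f^X-\bar f^X\|^2\le C_R/M$. Put $z_i=\sqrt N\,\mathbb E[X_i\,z(\bar f^X)]$. Bessel's inequality gives

$$G(A)\le\frac1N\sum_i\big(\langle\ell,z_i\rangle-z_i^TQz_i\big)+\frac{C_R}{\sqrt M}.$$

Privacy gives

$$\big|\mathbb E[X_ia_\sigma(f^X)]\big|\le\tanh(\rho_i/2)\,\mathbb Ea_\sigma(f^X)\le\frac{\rho_i}2\Big(1+\frac dR+\frac{C_R}{\sqrt M}\Big).$$

Apply Bessel's inequality to $a_\sigma(f^X)-a_\sigma(\bar f^X)$, and maximize over $\sigma$. This yields numbers $\xi_i\ge0$ with

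$$\|z_i\|_1\le\frac{\rho_i}s\Big(1+\frac dR+\frac{C_R}{\sqrt M}\Big)+\xi_i,\qquad\frac1N\sum_i\xi_i^2\le\frac{C_R}M.$$

Since $v$ is Lipschitz, $G(A)\le\frac1N\sum_iv(\rho_i/s)+O(1/R)+C_R/\sqrt M$. Choose $R$ and then $M$ large.

**Bayesian form.** For a small $\kappa>0$, replace $S$ by

$$\frac1\kappa\Big(\prod_i\big(1+\kappa X_i/\sqrt N\big)-1\Big).$$

This differs from $S$ by $O(\kappa)$ in $L^2$, so $G$ changes by at most $C_R\kappa$ for every algorithm. The objective now has the form (7) with two laws on $\{\pm1\}$, of means $0$ and $\kappa/\sqrt N$.

Subtract a large multiple of $\pi$ from both affine functions. This preserves the two bounds, and makes $\bot$ optimal when the outside user is absent. For small $\kappa$ we obtain (10), with gains independent of $N$ and letter probabilities at least $1/4$.

**Choosing the profile.** We use the potential of Hart and Mas-Colell (1989). Let $\Psi(n)$ be the integral over $t\in[0,1]$ of $t^\beta$ times the expected utility, with the outside user present, of independent $\mathrm{Bin}(n_k,t)$ counts. Then $\varphi_k(n)=\Psi(n)-\Psi(n-\mathbf e_k)$.

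Multiply the gains by $\beta+2$. By (10),

$$\Psi(n)=\mathrm{const}+\langle n,v\rangle/N+E(n),\qquad|E(n)|\le3\delta.$$

Let $n$ maximize $E(n)-\sqrt\delta\,\|n/N-\mathbf 1/(2K)\|_2^2$ over count vectors with total at most $N$. The squared distance at the maximizer is at most $6\sqrt\delta+o(1)$. So for small $\delta$ and large $N$, we have $n_*\ge N/(4K)$ and $\sum_kn_k<N$.

Comparing $n$ with $n\pm\mathbf e_k$ gives

$$N\varphi_k(n)\ge v_k-2\sqrt\delta,\qquad N\varphi_k(n+\mathbf e_k)\le v_k+2\sqrt\delta.$$

Apply Lemma 2 to the market $n+\mathbf e_k$, with $r=2\mathbf e_k$ and $m=\mathbf e_k$. Since $\Delta\to0$, it gives $N|\varphi_k(n)-\varphi_k(n+\mathbf e_k)|\to0$.

Hence $\|N\varphi(n)-v\|_\infty\le3\sqrt\delta$ for large $N$. These markets are $\Gamma$-regular for a $\Gamma$ independent of $N$. As $\delta$ was arbitrary, part 2 follows. ∎
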